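\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,times,float}
\floatstyle{boxed}
\restylefloat{table}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\KB}{\mathsf{KB}}
\newcommand{\KBeq}{\mathsf{KB.5}}
\newcommand{\KBD}{\mathsf{KBD}}
\newcommand{\Fav}{\mathrm{Fav}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Complete Logics of Betting Belief for All Thresholds,\\
Many Agents, and Common Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Following Lenzen, van Eijck and Renne axiomatized the logic of one
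agent who knows what has probability $1$ and believes what has
probability above $\frac12$. They left open the cases of other
thresholds and of several agents. We settle both, for all real
thresholds in $(0,1)$, as part of a more general completeness theorem.
That theorem concerns finitely many agents, divided into disjoint
blocks whose members share a full-support prior on a finite or
countable set of worlds. Its language expresses threshold belief,
common knowledge, and the common $p$-belief of Monderer and Samet. The
calculus is finitary, and every consistent formula has a finite model.
Scott's scheme is replaced by a scheme that excludes Dutch books,
including bets on the order in which belief spreads among the agents.
We show that these bets cannot in general be omitted. For one agent, we
characterize the finite neighborhood models that agree with a
probability measure at a given threshold, and we prove that the schemes
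suggested by van Eijck and Renne are incomplete at every threshold
above $\frac12$.
\end{abstract}

\section{Introduction}

When do qualitative judgments of likelihood come from a probability
measure? For comparisons between events in a finite space, the answer
was found by Kraft, Pratt, and Seidenberg \cite{KPS} and put into linear
algebraic form by Scott \cite{Scott}. The judgments form a system of
linear inequalities, and a measure exists unless some combination of
these inequalities is absurd. We use the following version of this
principle. Vectors are compared coordinate-wise.

\begin{theorem}[Motzkin's transposition theorem; see \cite{Schrijver}]
\label{thm:motzkin}
Let $U$ be a finite nonempty set, and let $(g_i)$ and $(h_j)$ be finite
families in $\mathbb{R}^U$. Exactly one of the following holds.
\begin{enumerate}
\item Some $x\in\mathbb{R}^U$ with all coordinates positive satisfies
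$x\cdot g_i>0$ and $x\cdot h_j\geq0$ for all $i,j$.
\item There are $\lambda_i,\mu_j\geq0$ such that
$z:=\sum_i\lambda_ig_i+\sum_j\mu_jh_j\leq0$, and $\lambda\neq0$ or
$z\neq0$.
\end{enumerate}
If the $g_i$ and $h_j$ are rational, the multipliers in 2 may be taken
to be integers.
\end{theorem}

Lenzen \cite{Lenzen} used Scott's work to axiomatize certainty together
with probability above $\frac12$. Van Eijck and Renne \cite{vER} recast
his result as a representation theorem for neighborhood models and a
completeness theorem for a calculus $\KBeq$. Their main open question
asks for the corresponding results at other thresholds, and they suggest
some schemes as a starting point. They also ask whether multi-agent
$\KBeq$ is complete for its finite neighborhood models. More recently,
Moss and Pedersen gave another representation and completeness theorem
for the threshold $\frac12$ \cite{MP1} and showed that finitely many
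axioms do not suffice in their language \cite{MP2}.

For a single agent, linear duality is an established tool. Fernando
\cite{Fernando} and Rothschild \cite{Rothschild} apply it to threshold
belief, the latter in terms of Dutch books, and Heifetz and Mongin
\cite{HM} apply it to a language that has all rational thresholds at
once. Our one-agent representation theorem is in this tradition. The
main difficulties of the present paper arise with several agents.

Two notions are central there: the common prior, and the approximation
to common knowledge that Monderer and Samet \cite{MS} call common
$p$-belief. They have been axiomatized separately. Halpern
\cite{Halpern} axiomatizes the common prior in a language with common
knowledge and linear inequalities between probabilities, but without
common $p$-belief. Fagin and Halpern \cite{FH} proposed fixed point
principles for probabilistic common knowledge, and Tomovi\'c,
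Ognjanovi\'c, and Doder \cite{TOD} obtained completeness for this notion
using infinitary rules. The finitary completeness theorem of Schr\"oder
and Venema \cite{SV} covers flat fixed points over logics given by
one-step axioms, whereas a common prior constrains a model globally. We
know of no earlier complete calculus for common $p$-belief under a
common prior.

Our main result, Theorem~\ref{thm:main}, provides a finitary one. It
holds for any finite set of agents, any division of them into blocks
that share a prior, and any choice of thresholds in $(0,1)$. Models are
finite or countable and priors have full support. As in \cite{vER}, all
modal operators are unary and the language has no arithmetic. The logic
of \cite{vER} is the case of one agent with the one threshold $\frac12$.

Section~\ref{sec:models} defines the models and the language.
Section~\ref{sec:bets} introduces the scheme (Book) and proves it sound.
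Two of its three kinds of bets give a qualitative form of Halpern's
axiom. The third kind, which we call relays, adapts the sequential
obedience condition of Morris, Oyama, and Takahashi \cite{MOT}.

Section~\ref{sec:nbhd} characterizes, for each $c\in(0,1)$, the finite
neighborhood models that have an agreeing measure for threshold $c$.
Section~\ref{sec:calculi} proves the main theorem and shows that it can
fail without relays. It then answers the two questions of \cite{vER}
(Theorem~\ref{thm:KBc} and Corollary~\ref{cor:multi}) and shows that the
schemes suggested there are incomplete
(Corollary~\ref{cor:candidates}).

\section{Epistemic Probability Models for Many Agents}
\label{sec:models}

\begin{definition}[Language]
A \emph{signature} consists of:
\begin{itemize}
\item a finite nonempty set $A$ of agents, partitioned into
\emph{blocks};
\item a family of nonempty subsets of $A$, called \emph{groups}, that
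includes all singletons and all blocks;
\item a set $T_a\subseteq(0,1)$ of \emph{thresholds} for each $a\in A$;
\item a possibly empty set of \emph{profiles}, each of which is a
function $\gamma$ on a nonempty set $G_\gamma\subseteq A$ with
$\gamma(a)\in T_a$.
\end{itemize}
Its formulas are given by
\[
\varphi::=\top\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid
K_G\varphi\mid B_a^c\varphi\mid D_\gamma\varphi ,
\]
where $p$ comes from an infinite set of letters, $G$ is a group,
$c\in T_a$, and $\gamma$ is a profile. We write $K_a$ for $K_{\{a\}}$
and $\check K_G$ for $\lnot K_G\lnot$.
\end{definition}

\begin{definition}[Models]
A \emph{model} is a structure $\M=(W,(R_a)_{a\in A},V,(P_a)_{a\in A})$.
Here $W$ is a nonempty finite or countable set, $V$ is a valuation,
$R_a$ is an equivalence relation on $W$, and $P_a$ is a countably
additive probability measure on $\wp(W)$ that is positive on every
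world. We require $P_a=P_b$ whenever $a$ and $b$ are in the same block.
The $R_a$-class $[w]_a$ is the \emph{$a$-cell} of $w$, and $[w]_G$ is
the class of $w$ under the equivalence relation generated by
$\bigcup_{a\in G}R_a$.
\end{definition}

A single block gives a common prior. Singleton blocks give unrelated
priors.

\begin{definition}[Truth]
Call $Y\subseteq W$ \emph{$\gamma$-closed} if $w\in Y$ whenever
$P_a(Y\mid[w]_a)>\gamma(a)$ for some $a\in G_\gamma$. Truth sets are
defined by the Boolean clauses and
\begin{align*}
\sem{K_G\varphi}&:=\{w\mid[w]_G\subseteq\sem\varphi\},\\
\sem{B_a^c\varphi}&:=\{w\mid P_a(\sem\varphi\mid[w]_a)>c\},\\
\sem{D_\gamma\varphi}&:=\text{the least $\gamma$-closed superset of }
\sem\varphi .
\end{align*}
A formula is \emph{valid} if it is true at all worlds of all models.
\end{definition}

We read $D_\gamma\varphi$ as ``belief spreads from $\varphi$ to the
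actual world.'' Indeed, $\sem{D_\gamma\varphi}$ is the union of the
increasing sequence
\begin{equation}\label{eq:stages}
Y_0:=\sem\varphi,\qquad
Y_{k+1}:=Y_0\cup\{w\mid P_a(Y_k\mid[w]_a)>\gamma(a)
\text{ for some }a\in G_\gamma\},
\end{equation}
since this union is $\gamma$-closed by countable additivity.

\begin{remark}[Common $p$-belief]
Let $0<p<1$. In \cite{MS}, an event $X$ is \emph{$p$-evident} for $G$ if
$P_a(X\mid[w]_a)\geq p$ for all $w\in X$ and $a\in G$. Further,
$\varphi$ is \emph{common $p$-belief} at $w$ if $w$ lies in a
$p$-evident event throughout which each member of $G$ gives $\varphi$
probability at least $p$. Let $\gamma$ be constantly $1-p$ on $G$. An
event is $p$-evident exactly when its complement is $\gamma$-closed. So
in a signature containing $\gamma$, common $p$-belief is expressed by
$\lnot D_\gamma\bigvee_{a\in G}B_a^{1-p}\lnot\varphi$.
\end{remark}

From now on $e$ denotes a formula $D_\gamma\varphi$. When $e$ is under
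discussion, $\gamma$ and $\varphi$ denote its components, and $B_a$
stands for $B_a^{\gamma(a)}$, where $a\in G_\gamma$.

\section{Certainty, Belief, and Bets}
\label{sec:bets}

Suppose a numerical condition depends only on the truth values of
finitely many formulas, with truth counted as $1$ and falsity as $0$. We
put the condition in square brackets to denote the disjunction of the
truth assignments that satisfy it, each written as a conjunction. For
example, $[\varphi+\psi\leq1]$ is equivalent to
$\lnot(\varphi\land\psi)$. This extends the notation of Segerberg used
in \cite{vER}.

\begin{definition}[Leaders]
Let $e=D_\gamma\varphi$, and let truth values be given for $\varphi$ and
the formulas $B_ae$. If $\varphi$ is false and some $B_ae$ is true, then
each $a$ for which $B_ae$ is true is a possible \emph{leader} for $e$.
Otherwise the only possible leader is a symbol $*\notin A$. A
\emph{selection} $f$ picks a possible leader $f(e)$ for each $e$ under
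consideration.
\end{definition}

The intended leader is an agent through whom belief first reaches the
world.

\begin{definition}[Books]
A \emph{bet} of agent $a$ has one of three forms, in which the
\emph{guard} $\chi$ is any formula.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
 & is \emph{live} if & and then pays\\\hline
purchase of $\psi$ at $c\in T_a$ & $K_a\chi\land B_a^c\psi$ & $\psi-c$\\
sale of $\psi$ at $c\in T_a$ & $K_a\chi\land\lnot B_a^c\psi$ & $c-\psi$\\
relay of $e$, for $a\in G_\gamma$ & $K_a\chi\land B_ae$ &
$\one_{f(e)\neq a}-\gamma(a)$
\end{tabular}
\end{center}
A bet that is not live pays $0$. A \emph{book} $\beta$ is a finite set
of bets with positive real stakes. Its payoff under a selection is the
stake-weighted sum of their payoffs. Inside square brackets, $\beta$
denotes the \emph{largest} payoff over all selections, which depends
only on finitely many truth values. The formula $\Fav(\beta)$ is the
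disjunction of the liveness conditions of the purchases and relays in
$\beta$.
\end{definition}

In a relay, the agent bets that she is not the leader. The next proof
shows that she expects to gain from this.

\begin{theorem}\label{thm:book}
If all bets in $\beta$ belong to agents in one block $H$, then
\begin{equation}\tag{Book}
K_H[\beta\leq0]\to[\beta\geq0]\land\lnot\Fav(\beta)
\end{equation}
is valid.
\end{theorem}
\begin{proof}
Fix a model. Consider $e$ in $\beta$, with stages $Y_k$ as in
\eqref{eq:stages}. If $B_ae$ holds on an $a$-cell $C$, then by countable
additivity there is a least $k=:r(a,C)$ with
$P_a(Y_k\mid C)>\gamma(a)$. At each world $v$ whose possible leaders are
agents, let $f_v(e)$ be a possible leader $a$ that minimizes
$r(a,[v]_a)$. Elsewhere let $f_v(e)=*$.

Suppose $r(a,C)=k$ and $v\in Y_k\cap C$. If $v\in Y_0$, then $f_v(e)=*$.
Otherwise $k\geq1$ and $P_b(Y_{k-1}\mid[v]_b)>\gamma(b)$ for some $b$,
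so $b$ is a possible leader with $r(b,[v]_b)<k$. In both cases
$f_v(e)\neq a$. Hence, under the selections $f_v$, a relay has positive
expectation on each cell of its owner on which it is live. By the truth
definition, the same is true of a purchase, and a sale has nonnegative
expectation. Liveness is constant on the owner's cells.

Let $z(v)$ be the payoff of $\beta$ at $v$ under $f_v$, and let $P$ be
the prior of $H$. The set $[w]_H$ is a union of $a$-cells for each
$a\in H$. Therefore $\sum_{v\in[w]_H}P(v)z(v)\geq0$, and the inequality
is strict if $\Fav(\beta)$ holds at $w$. If $K_H[\beta\leq0]$ holds at
$w$, then $z\leq0$ on $[w]_H$. So $\Fav(\beta)$ fails at $w$, and
$z(w)=0$ by full support. The latter gives $[\beta\geq0]$ at $w$.
\end{proof}

\begin{example}\label{ex:critical}
Let $A=\{a,b\}$ be one block, let $T_a=T_b=\{\frac12,\frac34\}$, and let
the only profile $\gamma$ be constantly $\frac34$ on $A$. Then
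\begin{equation}\label{eq:critical}
K_AD_\gamma p\to\check K_AB_a^{1/2}p
\end{equation}
is valid. To see this, let each agent relay $D_\gamma p$ and let $a$
sell $p$ at $\frac12$, with unit stakes and guard $\top$. If
\eqref{eq:critical} fails at $w$, all three bets are live throughout
$[w]_A$. Together they pay $\frac14+\frac14-\frac12=0$ where $p$ holds
and $\frac14-\frac34+\frac12=0$ where it fails. This contradicts (Book).
Formula \eqref{eq:critical} is a qualitative relative of the critical
path theorem of Kajii and Morris \cite{KM}.
\end{example}

\section{Epistemic Neighborhood Models}
\label{sec:nbhd}

In this section there is one agent. An \emph{epistemic neighborhood
model} \cite{vER} is a structure $(W,R,V,N)$ in which $(W,R,V)$ is a
finite $\mathsf{S5}$ model and $N(w)$ is an upward closed family of
subsets of the cell $[w]$. This family contains $[w]$, omits
$\emptyset$, and depends only on $[w]$. A full-support measure $P$
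\emph{agrees} with the model for threshold $c$ if, for all $w$ and all
$X\subseteq[w]$, we have $X\in N(w)$ iff $P(X\mid[w])>c$.

\subsection{Agreeing Measures for an Arbitrary Threshold}

We first check that unit stakes suffice for one agent, even at an
irrational threshold.

\begin{lemma}\label{lem:unit}
Let $c\in(0,1)$, and let $\mathcal X,\mathcal Y$ be families of subsets
of a finite nonempty set $U$. Suppose no full-support measure on $U$
gives every member of $\mathcal X$ probability above $c$ and every
member of $\mathcal Y$ probability at most $c$. Then there are
$X_1,\dots,X_m\in\mathcal X$ and $Y_1,\dots,Y_n\in\mathcal Y$, with
repetitions allowed, such that
\[
\textstyle z:=\sum_{i=1}^m(\one_{X_i}-c)-\sum_{j=1}^n(\one_{Y_j}-c)\leq0,
\]
and $m\geq1$ or $z\neq0$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:motzkin} to the vectors $\one_X-c$ and
$c-\one_Y$. It suffices to make the multipliers $\lambda,\mu$ rational,
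so assume $c$ is irrational. Put $\delta:=\sum\lambda_X-\sum\mu_Y$.

If $\delta=0$, we may scale so that $\sum\lambda_X=\sum\mu_Y=1$. These
equations, nonnegativity, and
$\sum\lambda_X\one_X\leq\sum\mu_Y\one_Y$ form a solvable rational
system, which therefore has a rational solution.

If $\delta\neq0$, scale so that $|\delta|=1$. Consider the set of $t$
for which some $\lambda,\mu\geq0$ satisfy
$\sum\lambda_X-\sum\mu_Y=\delta$ and
$\sum\lambda_X\one_X-\sum\mu_Y\one_Y\leq t$. As a projection of a
rational polyhedron, it is an interval whose finite endpoints are
rational. It contains the irrational number $c\delta$, and hence a
rational $t<c\delta$. A rational solution for this $t$ makes $z$
negative everywhere.
\end{proof}

\begin{theorem}[Representation]\label{thm:rep}
Let $c\in(0,1)$. An epistemic neighborhood model has an agreeing measure
for threshold $c$ iff the following hold for all $w$, all $m\geq1$ and
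$n\geq0$, and all $X_i,Y_j\subseteq[w]$.
\begin{description}
\item[(scott$^c$)] If $X_1,\dots,X_m\in N(w)$ and
$\sum_{i=1}^m(\one_{X_i}-c)\leq\sum_{j=1}^n(\one_{Y_j}-c)$ on $[w]$,
then some $Y_j$ is in $N(w)$.
\item[(sc$^c$)] If $\sum_{j=1}^n(\one_{Y_j}-c)$ is nonnegative on $[w]$
and positive somewhere on $[w]$, then some $Y_j$ is in $N(w)$.
\end{description}
\end{theorem}
\begin{proof}
If $P$ agrees, then either hypothesis gives
$\sum_j(P(Y_j\mid[w])-c)>0$, so some $Y_j$ is in $N(w)$. Conversely,
take $U=[w]$, $\mathcal X=N(w)$, and $\mathcal Y=\wp(U)-N(w)$. Lists as
in Lemma~\ref{lem:unit} would violate (scott$^c$) if $m\geq1$ and
(sc$^c$) if $m=0$. So each cell carries a suitable measure, and the
average of these measures over the cells agrees with the model.
\end{proof}

\subsection{Models That Narrowly Fail to Agree}

The next lemma will show that the threshold must enter into infinitely
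many axioms. In its rational case, the sets $X_i$ and the generic choice
of measure extend the construction that Moss and Pedersen \cite{MP2}
give for $c=\frac12$.

\begin{lemma}\label{lem:near}
Let $c\in(0,1)$, $k\geq1$, and $\varepsilon>0$. There are a finite
nonempty set $W$ and a family $N\subseteq\wp(W)$ with the following
properties, in which all measures have full support.
\begin{enumerate}
\item $N=\{X\mid P(X)>c'\}$ for some $P$ and some $c'\in(0,1)$ with
$|c'-c|<\varepsilon$.
\item There is no $P$ with $N=\{X\mid P(X)>c\}$.
\item For every subalgebra $\mathcal B$ of $\wp(W)$ generated by $k$
sets, there is $P$ with $N\cap\mathcal B=\{X\in\mathcal B\mid P(X)>c\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Irrational $c$.} Consider a family of subsets of a set with at
most $2^k$ points. The thresholds at which some measure represents it
form the projection of a set defined by finitely many rational strict
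and weak linear inequalities. They therefore form an interval whose
finite endpoints are rational. There are finitely many such families up
to isomorphism. So we may choose $0<\delta<\min(\varepsilon,1-c)$ such
that no endpoint is within $\delta$ of $c$.

Take $|W|=n>1/\delta$, $r:=\lceil cn\rceil$, and
$N:=\{X\mid|X|>r\}$. The uniform measure and $c':=r/n$ give 1. Under any
measure, the $r$-element sets have average probability $c'>c$, which
gives 2. A subalgebra as in 3 has at most $2^k$ atoms and is represented
at $c'$, hence also at $c$. Spreading the mass of each atom over its
points gives 3.

\emph{Rational $c$.} Take $n>2^{2^k}+1$ such that $r:=cn$ is an integer
with $2\leq r\leq n-2$. Let $W$ be the set of $r$-element subsets of
$\{1,\dots,n\}$. Put $X_i:=\{w\mid i\in w\}$ and $u_i:=\one_{X_i}-c$,
and let $L$ be the span of the $u_i$. We have $\sum_iu_i=0$, and the
coordinates of each $u_i$ sum to $0$. Replacing $j$ by $i$ in a world
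changes the value of $\sum_l\alpha_lu_l$ by $\alpha_i-\alpha_j$. In
particular $\dim L=n-1$.

Suppose $\one_X-c=\sum_i\alpha_iu_i$. All differences
$\alpha_i-\alpha_j$ lie in $\{0,\pm1\}$. After subtracting a constant,
$\alpha$ is thus the indicator of a set $J$, and $|w\cap J|$ takes at
most two values as $w$ varies. The number of values is
$1+\min(r,n-r,|J|,n-|J|)$. As $\one_X-c\neq0$, we get $|J|=1$ or
$|J|=n-1$, so $\one_X-c=\pm u_i$ for some $i$. Hence $X=X_i$, or else
$c=\frac12$ and $X=W-X_i$. Call these sets \emph{ties}.

The space $L^\perp$ contains a positive vector, and for a non-tie $X$ it
is not contained in $(\one_X-c)^\perp$. Avoiding finitely many proper
subspaces, we find a full-support measure $P\in L^\perp$ with $P(X)=c$
exactly when $X$ is a tie. The map $v\mapsto(v\cdot u_i)_i$ is injective
on $L$, so its image is $\{t\mid\sum_it_i=0\}$. For each such $t$ and
all small $\eta>0$, we thus have a full-support measure $P_t=P+\eta v$
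with $P_t(X_i)=c+\eta t_i$. As $\eta\to0$, the non-ties stay on their
sides of $c$ and bounded away from it.

If $c\neq\frac12$, let $N:=\{X\mid P(X)\geq c\}$. A threshold slightly
below $c$ gives 1. Every $X_i$ is in $N$ and $\sum_iu_i=0$, which gives
2. For 3, note that $\mathcal B$ omits some $X_j$, and use $P_t$ with
$t_j=1-n$ and $t_i=1$ for $i\neq j$.

If $c=\frac12$, let $N:=\{X\mid P(X)>\frac12\}\cup\{X_1\}$. For 1, use
$P_t$ with $t=(n-1,-1,\dots,-1)$ and $c'=\frac12+\eta$. A measure as in
2 would give probability $\frac12$ to $X_2,\dots,X_n$, and hence to
$X_1$, which is impossible. For 3, note that $\mathcal B$ omits some
$X_j$ with $j\geq2$, along with its complement. Use $P_t$ with $t_1=1$,
$t_j=-1$, and all other entries $0$.
\end{proof}

\section{Calculi for Betting Belief}
\label{sec:calculi}

\begin{definition}
The calculus $\KBD$ of a signature is given in Table~\ref{tab:KBD}.

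For $\vec c=(c_a)_{a\in A}$ in $(0,1)^A$, the \emph{basic signature} has
only singleton blocks and groups, has $T_a=\{c_a\}$, and has no
profiles. For this signature, $\KB$ consists of the part of
Table~\ref{tab:KBD} above the line, and $\KB^{\vec c}$ adds the schemes
of Table~\ref{tab:KBc} to $\KB$.
\end{definition}

With one agent, $\KB$ is the base calculus of \cite{vER}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cl}
(CL), (KS5) & Classical schemes, and $\mathsf{S5}$ schemes for each $K_a$\\
(BF), (N) & $\lnot B_a^c\bot$ \quad and \quad $B_a^c\top$\\
(Ap), (An) & $B_a^c\varphi\to K_aB_a^c\varphi$ \quad and \quad
$\lnot B_a^c\varphi\to K_a\lnot B_a^c\varphi$\\
(KBM) & $K_a(\varphi\to\psi)\to(B_a^c\varphi\to B_a^c\psi)$\\
(MP), (MN) & Modus ponens, and necessitation for each $K_a$\\\hline
(KF) & $K_G\varphi\to\varphi\land\bigwedge_{a\in G}K_aK_G\varphi$\\
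(KI) & From $\psi\to\varphi\land\bigwedge_{a\in G}K_a\psi$ infer
$\psi\to K_G\varphi$\\
(DF) & $\varphi\lor\bigvee_{a\in G_\gamma}B_a^{\gamma(a)}D_\gamma\varphi
\to D_\gamma\varphi$\\
(DI) & From $\varphi\lor\bigvee_{a\in G_\gamma}B_a^{\gamma(a)}\psi\to\psi$
infer $D_\gamma\varphi\to\psi$\\
(Book) & $K_H[\beta\leq0]\to[\beta\geq0]\land\lnot\Fav(\beta)$, for
$\beta$ a book of a block $H$
\end{tabular}
\end{center}
\caption{The calculus $\KBD$}
\label{tab:KBD}
\end{table}

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cl}
(Scott$^c$) &
$K_a\bigl[\sum_{i=1}^m(\varphi_i-c)\leq\sum_{j=1}^n(\psi_j-c)\bigr]
\land\bigwedge_{i=1}^mB_a^c\varphi_i\to\bigvee_{j=1}^nB_a^c\psi_j$\\
(SC$^c$) &
$K_a\bigl[\sum_{j=1}^n\psi_j\geq cn\bigr]\land
\check K_a\bigl[\sum_{j=1}^n\psi_j>cn\bigr]\to\bigvee_{j=1}^nB_a^c\psi_j$
\end{tabular}
\end{center}
\caption{Schemes of $\KB^{\vec c}$, where $c=c_a$, $m\geq1$, and $n\geq0$}
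\label{tab:KBc}
\end{table}

\subsection{Results for the General Calculus $\KBD$}

\begin{theorem}[$\KBD$ Soundness and Completeness]\label{thm:main}
For every signature and every formula $\theta$, the following are
equivalent: $\KBD\vdash\theta$; $\theta$ is valid; $\theta$ is true at
all worlds of all finite models.
\end{theorem}

Soundness of (Book) is Theorem~\ref{thm:book}. Soundness of the other
schemes and rules is immediate from the truth definition. It remains to
give each consistent formula a finite model. We first extract three
properties of consistent types from the calculus. We freely use
necessitation for $K_G$, which follows from (KI), and monotonicity of
$B_a^c$, which follows from (MN) and (KBM).

For $e=D_\gamma\varphi$ and $a\in G_\gamma$, put
\[
\textstyle e^{-a}:=\varphi\lor\bigvee_{b\in G_\gamma-\{a\}}B_be .
\]
A finite set $\Sigma$ of formulas is \emph{closed} if it is closed under
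subformulas and contains $B_ae$ and $B_ae^{-a}$ whenever it contains
$e$ and $a\in G_\gamma$. These additions introduce no new
$D$-subformulas, so every finite set extends to a closed one. Fix a
closed $\Sigma$.

For $s\subseteq\Sigma$, let $\bar s$ be the conjunction of the members
of $s$ and the negations of the members of $\Sigma-s$. Call $s$ a
\emph{type} if $\bar s$ is consistent, and let $S$ be the set of types.
Then $\vdash\bigvee_{s\in S}\bar s$. Write $s\sim_at$ if $s$ and $t$
agree on all formulas in $\Sigma$ of the form $B_a^c\psi$, or of the
form $K_G\psi$ with $a\in G$.

A \emph{class} is a pair $(a,Q)$ where $Q$ is a $\sim_a$-class in $S$.
We write $\psi\in Q$ if $\psi$ belongs to every type in $Q$. The class
is \emph{$e$-active} if $a\in G_\gamma$ and $B_ae\in Q$. Put
$\chi_Q:=\bigvee_{s\in Q}\bar s$. This formula is provably equivalent to
the conjunction of the formulas and negated formulas that define $Q$. By
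(KF) and (KS5), $K_G\psi$ is provably equivalent to $K_aK_G\psi$ for
$a\in G$. With (Ap) and (An), it follows that
\begin{equation}\label{eq:local}
\vdash\chi_Q\leftrightarrow K_a\chi_Q .
\end{equation}

\begin{lemma}[Paths]\label{lem:paths}
For $K_G\psi\in\Sigma$ and $s\in S$, we have $K_G\psi\in s$ iff $\psi$
belongs to every type reachable from $s$ by steps $\sim_a$ with
$a\in G$.
\end{lemma}
\begin{proof}
These steps preserve $K_G\psi$, which implies $\psi$. Conversely, let
$\chi$ be the disjunction of the $\bar t$ with $t$ reachable from $s$.
By \eqref{eq:local}, $\vdash\chi\to K_a\chi$ for $a\in G$. If all these
$t$ contain $\psi$, then (KI) gives $\vdash\chi\to K_G\psi$.
\end{proof}

Let $\hat S$ be the set of pairs $(s,f)$ where $s\in S$ and $f$ is a
selection, under the truth values given by $s$, for all $D$-formulas in
$\Sigma$. The \emph{tests} of a class $(a,Q)$ are the following
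functions on $\hat S$. Each is $0$ when $s\notin Q$, and for $s\in Q$
its value is:
\begin{enumerate}
\item[(i)] $\one_{\psi\in s}-c$, for each $B_a^c\psi\in Q$;
\item[(ii)] $c-\one_{\psi\in s}$, for each $B_a^c\psi\in\Sigma$ with
$B_a^c\psi\notin Q$;
\item[(iii)] $\one_{f(e)\neq a}-\gamma(a)$, for each $e$ for which the
class is $e$-active.
\end{enumerate}
A \emph{solution} for a block $H$ is a vector $x$ on $\hat S$ with
positive coordinates such that, for all classes of agents in $H$, we
have $x\cdot g>0$ for tests of kinds (i) and (iii) and $x\cdot g\geq0$
for tests of kind (ii).

\begin{lemma}[Weights]\label{lem:weights}
Every block has a solution.
\end{lemma}
\begin{proof}
Suppose $H$ has none. Theorem~\ref{thm:motzkin} gives a nonnegative
combination $z\leq0$ of its tests. Turn each test with a positive
multiplier into a bet with that stake and with guard $\chi_Q$. The three
kinds of tests become purchases, sales, and relays. Call the resulting
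book $\beta$. By \eqref{eq:local}, each $\bar s$ provably decides all
formulas on which $\beta$ depends, and the payoff under $f$ is then
$z(s,f)$. So $\vdash[\beta\leq0]$. Necessitation and (Book) give
$\vdash[\beta\geq0]\land\lnot\Fav(\beta)$.

If a test of kind (i) or (iii) has a positive multiplier, any type $s$
in its class satisfies $\vdash\bar s\to\Fav(\beta)$. Otherwise $z\neq0$
and $z$ does not depend on $f$, so some type $s$ satisfies
$\vdash\bar s\to\lnot[\beta\geq0]$. Either case contradicts the
consistency of $\bar s$.
\end{proof}

A test $g$ of kind (ii) is \emph{rigid} if $x\cdot g=0$ for every
solution $x$ for its agent's block. Tests of kinds (i) and (ii) do not
depend on $f$, so we also regard them as functions of types. A
probability distribution $y$ on $Q$ \emph{fits} $(a,Q)$ if the tests of
this class satisfy $y\cdot g>0$ for kind (i), $y\cdot g\geq0$ for kind
(ii), and $y\cdot g=0$ when $g$ is rigid. The fitting distributions form
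a convex set. Writing $y(\psi)$ for the mass of the types that contain
$\psi$, every fitting $y$ satisfies
\begin{equation}\label{eq:correct}
B_a^c\psi\in Q\quad\text{iff}\quad y(\psi)>c
\qquad(B_a^c\psi\in\Sigma).
\end{equation}

For $e=D_\gamma\varphi\in\Sigma$, define an increasing sequence of sets
of types. Let $Z^e_0$ consist of the types containing $\varphi$. Let
$Z^e_{k+1}$ be the union of $Z^e_0$ and all $Q$ such that $(a,Q)$ is
$e$-active and some $y$ fitting $(a,Q)$ has $y(Z^e_k)>\gamma(a)$. The
\emph{$e$-rank} of an $e$-active class is the least $k$ for which it has
such a $y$.

The next proof applies the induction rule to a disjunction of types, as
Kozen and Parikh do for dynamic logic \cite{KP}. The additional point is
that the distributions obtained must respect the rigid tests. We ensure
this by deriving them from a solution for a larger closed set.

\begin{lemma}[Ranks]\label{lem:ranks}
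Every $e$-active class has an $e$-rank.
\end{lemma}
\begin{proof}
Let $Z:=\bigcup_kZ^e_k$, which equals $Z^e_k$ for large $k$, and let
$\zeta:=\bigvee_{s\in Z}\bar s$. Then $\vdash\varphi\to\zeta$, and
$\vdash\zeta\to e$ by (DF). We claim: if $a\in G_\gamma$, $s\in Q$, and
$\bar s\land B_a\zeta$ is consistent, then the class $(a,Q)$ is
$e$-active and has an $e$-rank.

The class is $e$-active because $\vdash B_a\zeta\to B_ae$. Take a closed
$\Sigma'\supseteq\Sigma\cup\{B_a\zeta\}$ and a $\Sigma'$-type that
restricts to $s$ and contains $B_a\zeta$. Let $(a,Q')$ be its class. By
Lemma~\ref{lem:weights} for $\Sigma'$, the block of $a$ has a solution
$x'$ over $\Sigma'$. Push $x'$ forward along the restriction of types
and selections, obtaining a vector $x$ on $\hat S$.

The restriction map is onto, so $x$ is positive. A test $g$ of a
$\Sigma$-class pulls back to the sum of the corresponding tests $g'$ of
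the $\Sigma'$-classes above it. Hence $x\cdot g=\sum_{g'}x'\cdot g'$,
and $x$ is a solution. If $g$ is a rigid test of $(a,Q)$, this sum of
nonnegative terms is $0$, so each term is $0$. Therefore conditioning
$x'$ on $Q'$ and pushing forward gives a distribution $y$ that fits
$(a,Q)$. Since $B_a\zeta\in Q'$, we have $y(Z)>\gamma(a)$. This proves
the claim.

By the claim, every type consistent with $B_a\zeta$ is in $Z$. Thus
$\vdash B_a\zeta\to\zeta$ for all $a\in G_\gamma$, and (DI) gives
$\vdash e\to\zeta$. If $(a,Q)$ is $e$-active and $s\in Q$, then $\bar s$
implies $B_ae$ and hence $B_a\zeta$. So the claim applies to $(a,Q)$.
\end{proof}

We now have two kinds of information. Lemma~\ref{lem:weights} respects
the shared priors, but it allows belief to be passed around a cycle
without ever starting from $\varphi$. Lemma~\ref{lem:ranks} traces
belief back to $\varphi$, but its distributions need not come from one
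prior. We combine them by stretching the cycles around a large torus,
cutting the torus along a set of small weight, and attaching finite
trees at the cut. The rigid tests are what allows us to join the leaves
back to the torus. The shifted labels in Step~1 adapt the signal
structures of \cite{KM,MOT}, and Step~2 is in the spirit of Lipman's
finite-depth construction of common priors \cite{Lipman}.

\begin{lemma}[Model Existence]\label{lem:model}
There are a finite model and a map $\tau$ from its worlds onto $S$ such
that each $\psi\in\Sigma$ is true at $w$ iff $\psi\in\tau(w)$.
\end{lemma}
\begin{proof}
\emph{Preparation.} A sum of solutions is a solution. So each block $H$
has a solution $x_H$ of total mass $1$ on which only its rigid tests
vanish. Write $x_a:=x_H$ for $a\in H$, and write $x_a(s)$ and $x_a(Q)$
for marginal masses. The distribution $y^0_{a,Q}(s):=x_a(s)/x_a(Q)$ fits
$(a,Q)$ and has full support on $Q$.

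Suppose $(a,Q)$ is $e$-active. If $(s,f)\in\hat S$, $s\in Q$, and
$f(e)\neq a$, then $e^{-a}\in s$. The test of kind (iii) therefore gives
$y^0_{a,Q}(e^{-a})>\gamma(a)$. Applying \eqref{eq:correct} twice, we get
$B_ae^{-a}\in Q$ and
\begin{equation}\label{eq:pass}
y(e^{-a})>\gamma(a)\quad\text{for every $y$ that fits }(a,Q).
\end{equation}

Let $e_1,\dots,e_d$ be the $D$-formulas in $\Sigma$, with profiles
$\gamma_1,\dots,\gamma_d$; possibly $d=0$. For each $1\leq i\leq d$ and
each class, choose a fitting $y^i_{a,Q}$ with full support on $Q$ such
that
\begin{equation}\label{eq:progress}
y^i_{a,Q}(Z^{e_i}_k)>\gamma_i(a)\quad
\text{if $(a,Q)$ is $e_i$-active with $e_i$-rank }k .
\end{equation}
This is possible by Lemma~\ref{lem:ranks}, after mixing in a little of
$y^0_{a,Q}$. Let $h\geq1$ be an integer exceeding all ranks. Choose
$\Lambda>1$ so that $1/\Lambda$ is smaller than every mass
$y^i_{a,Q}(s)$ with $s\in Q$, and smaller than every margin by which
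these distributions satisfy \eqref{eq:pass} and \eqref{eq:progress}.

None of these choices depends on the large integer $n\geq2$ used below.
Each world will have a type and a positive weight for each block. Its
\emph{$a$-weight} is its weight for the block of $a$. Each $a$-cell will
lie \emph{over} a class $(a,Q)$, meaning that the types of its worlds
are exactly the members of $Q$.

\medskip\noindent\emph{Step 1: the torus.}
Take a world $(s,f,u)$ for each $(s,f)\in\hat S$ and
$u\in(\mathbb Z/n\mathbb Z)^d$. It has type $s$ and weight
$x_H(s,f)/n^d$ for block $H$. Put it in the $a$-cell named $(a,Q,\ell)$,
where $s\in Q$ and
\[
\ell_i=u_i+\one_{f(e_i)\neq a}\pmod n\qquad(1\leq i\leq d).
\]
This cell has exactly one world for each $(s,f)$ with $s\in Q$. So it
has $a$-weight $x_a(Q)/n^d$, and its distribution of pairs $(s,f)$ is
$x_a$ conditioned on $Q$. Call it \emph{inner} if all $\ell_i\neq0$, and
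\emph{outer} otherwise. The outer $a$-cells have total $a$-weight at
most $d/n$.

\medskip\noindent\emph{Step 2: the trees.}
Let $U$ be a nonempty set of worlds with types in $Q$ and total
$a$-weight $m$, of which $m_s$ has type $s$. To \emph{enlarge $U$ for
$a$ using $y^i$}, create one new world of each type $s\in Q$, with
weight
\[
\Lambda m\,y^i_{a,Q}(s)-m_s>0
\]
for every block. Declare $U$ together with these new worlds to be an
$a$-cell. Its distribution of types is exactly $y^i_{a,Q}$, and $U$ has
conditional probability $1/\Lambda$ in it.

We perform $dh$ rounds, using $y^i$ in rounds $(i-1)h+1,\dots,ih$. Round
$1$ replaces each outer cell by its enlargement for its agent. In round
$j+1$, for each world $v$ created for an agent $a$ in round $j$, we
enlarge $\{v\}$ for every agent $b\neq a$.

Round $1$ creates weight at most $\Lambda|A|d/n$. Each later round
creates at most $\Lambda|A|$ times the weight created in the round
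before. So the total weight created is $O(1/n)$.

\medskip\noindent\emph{Step 3: restoring the proportions.}
Choose $\rho>0$ with $\rho=O(1/n)$ such that $\rho x_H(s)$ exceeds the
total weight created in Step~2, for all $H$ and $s$. Add one more world
of each type $s$. Its weight for $H$ is $\rho x_H(s)$ minus the weight
of the worlds of type $s$ created in Step~2. For block $H$, the worlds
of type $s$ now have total weight $(1+\rho)x_H(s)$, and the worlds
outside the torus have total weight $\rho$.

\medskip\noindent\emph{Step 4: completing the partitions.}
Let $L_{a,Q}$ be the set of worlds that have a type in $Q$ and are not
yet in an $a$-cell. These worlds come from the last round or from
Step~3. Let $g$ be a rigid test of $(a,Q)$. Its $a$-weighted sum over
all worlds is $(1+\rho)\,x_a\cdot g=0$. Its sum over each existing
$a$-cell is also $0$, because their distributions fit their classes.
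Hence
\begin{equation}\label{eq:leftover}
\text{the $a$-weighted sum of $g$ over $L_{a,Q}$ is }0 .
\end{equation}

Split each world outside the torus into $(n-1)^d$ copies, indexed by
$\ell\in\{1,\dots,n-1\}^d$, that share its weights equally. The copies
keep the type of the original and the cells it already has. If the
original is in $L_{a,Q}$, put copy $\ell$ in the inner cell
$(a,Q,\ell)$. Each agent's cells now partition the worlds. Normalize the
weights for each block, let $\tau(w)$ be the type of $w$, and make a
letter true at $w$ iff it is in $\tau(w)$. This defines a finite model.

The enlarged cells keep their distributions. An inner cell over $(a,Q)$
gains $a$-weight at most $\rho/(n-1)^d$, which is at most
$2^d\rho/x_a(Q)=O(1/n)$ times its previous weight. By
\eqref{eq:leftover}, rigid tests still sum to $0$ on it. All other tests
of its class are positive on $x_a$. So for large enough $n$:
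\begin{enumerate}
\item[(A)] Every cell lies over a class, and its distribution of types
fits that class.
\item[(B)] In an inner $a$-cell over an $e$-active class, the torus
worlds $(s,f,u)$ with $f(e)\neq a$ have conditional probability above
$\gamma(a)$.
\end{enumerate}

\noindent\emph{Truth.}
We argue by induction on formulas in $\Sigma$. The Boolean cases are
immediate. The case of $B_a^c\psi$ follows from (A) and
\eqref{eq:correct}. By (A), $R_a$-steps project to $\sim_a$-steps, and
every $\sim_a$-step from $\tau(w)$ lifts to an $R_a$-step from $w$. So
the case of $K_G\psi$ follows from Lemma~\ref{lem:paths}.

Let $e=e_i=D_\gamma\varphi$, assume the statement for $\varphi$, and put
$X:=\{w\mid e\in\tau(w)\}$. By (DF), $X\supseteq\sem\varphi$. If
$P_a(X\mid[w]_a)>\gamma(a)$, then $B_ae\in\tau(w)$ by (A), so $w\in X$
by (DF). Thus $X$ is $\gamma$-closed, and $\sem e\subseteq X$.

For the converse, call a cell \emph{active} if it lies over an
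$e$-active class, and \emph{reached} if it is contained in $\sem e$. An
active $a$-cell is reached as soon as $\sem e$ has conditional
probability above $\gamma(a)$ in it. The proof of Lemma~\ref{lem:ranks}
gave $\vdash e\to\zeta$, so each world in $X$ satisfies $\varphi$ or
lies in an active cell. It therefore suffices to show that every active
cell is reached. Below, the \emph{new worlds} of an enlarged cell are
the copies of the worlds created in its enlargement.
\begin{enumerate}
\item \emph{An active cell made in round $j$ over a class of $e$-rank
$k$ is reached, provided $(i-1)h<j\leq ih-k$.}

We use induction on $k$. Let the class be $(a,Q)$. By
\eqref{eq:progress} and the choice of $\Lambda$, the new worlds with
types in $Z^e_k$ have conditional probability above $\gamma(a)$. Each
such world satisfies $\varphi$, or its type lies in an $e$-active class
$(b,Q')$ of rank $k'<k$. In the latter case $b\neq a$, since $(a,Q)$ has
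rank $k$. Also $j+1\leq ih-k'$. So the world's $b$-cell was made in
round $j+1$ and is reached by induction. Thus all these worlds are in
$\sem e$.

In particular, all active cells of round $(i-1)h+1$ are reached.

\item \emph{An active enlarged $a$-cell is reached if, for each
$b\neq a$, all active $b$-cells through its new worlds are reached.}

By \eqref{eq:pass} and the choice of $\Lambda$, the new worlds whose
types contain $e^{-a}$ have conditional probability above $\gamma(a)$.
Each of them satisfies $\varphi$ or lies in such a $b$-cell.

Descending from round $(i-1)h+1$, we conclude that all active cells of
round $1$ are reached. These are the enlargements of the active outer
cells.

\item \emph{Every active inner cell $(a,Q,\ell)$ is reached.}

We use induction on $\ell_i\in\{1,\dots,n-1\}$. Take a torus world
$(s,f,u)$ in the cell with $f(e)\neq a$, so that $u_i=\ell_i-1$. If
$f(e)=*$, then $\varphi\in s$, because $B_ae\in s$. If $f(e)=b$, then
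the $b$-cell of this world is active and has $i$th label
$u_i=\ell_i-1$. It is an enlarged outer cell or an inner cell with a
smaller label, so it is reached. Now apply (B).

\item \emph{Every active enlarged cell is reached.}

A new world of round $dh$ lies in an inner cell for each agent other
than the one for whom it was created. So items 3 and 2 cover round $dh$,
and item 2 covers the earlier rounds by descending induction. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Soundness was noted above. If $\KBD\nvdash\theta$, take a closed
$\Sigma$ containing $\theta$. Some type omits $\theta$, so $\theta$ is
false at some world of the finite model of Lemma~\ref{lem:model}.
\end{proof}

If all thresholds are rational, Theorem~\ref{thm:motzkin} shows that
books with integer stakes suffice. One might hope that purchases and
sales suffice as well, so that the logic would simply combine an axiom
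like Halpern's with the fixed point principles. This is not so.

\begin{theorem}[Relays Are Needed]\label{thm:relays}
In the signature of Example~\ref{ex:critical}, the valid formula
\eqref{eq:critical} is not derivable if (Book) is restricted to books
without relays.
\end{theorem}
\begin{proof}
Take worlds $z_n$ of weight $10^{-n}$ for $n\geq0$, and worlds $u_n$ and
$v_n$ of weight $10^{-2n}$ for $n\geq1$. Add $z_\infty$ of weight $110$
and $u_\infty,v_\infty$ of weight $10$ each. Normalize to get a common
prior. With $n$ ranging over the positive integers, the cells are
\begin{align*}
a:&\quad\{z_{2n-2},z_{2n-1}\},\quad\{u_n,v_n\},\quad\{z_\infty\},\quad
\{u_\infty,v_\infty\};\\
b:&\quad\{z_{2n-1},z_{2n},u_n\},\quad\{z_\infty,u_\infty\},\quad
\{z_0,v_1,v_2,\dots,v_\infty\}.
\end{align*}
Let $p$ hold exactly at the $v$-worlds, and let all other letters be
false. Call a set $X$ \emph{tame} if, for each $x\in\{z,u,v\}$ and all
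large $n$, we have $x_n\in X$ iff $x_\infty\in X$. For tame $X$ and
large $n$, each agent gives $X$ the same probability at $x_n$ as at
$x_\infty$. The model is also connected. So tame sets are closed under
the Boolean, knowledge, and belief operations.

Each tame $X$ has a least tame $\gamma$-closed superset. To see this,
let $Y$ be its least $\gamma$-closed superset. The cells $\{u_n,v_n\}$
and $\{u_\infty,v_\infty\}$ never add a world to a closure. If $Y$
contains no $z_n$ with $n$ finite, then $z_\infty\notin X$ and no cell
adds anything to $X$, so $Y=X$. Otherwise, since $\frac{10}{11}$ and
$\frac{10}{12}$ exceed $\frac34$, the set $Y$ contains $z_n$ and $u_n$
for all large $n$. Every tame $\gamma$-closed superset of $X$ then
contains the $\gamma$-closure $Y'$ of $Y\cup\{z_\infty,u_\infty\}$. The
set $Y'$ is tame, because it contains either all $v$-worlds or just
those in $X$.

Reinterpret $D_\gamma$ as the least tame $\gamma$-closed superset. Then
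every formula denotes a tame set, (DF) holds everywhere, and (DI)
preserves truth at all worlds. The soundness arguments for the other
schemes and rules, including (Book) without relays, apply to arbitrary
events. So every formula derivable without relays holds everywhere.

Starting from $p$, belief spreads to $z_0$ and then to all $z_n$ and
$u_n$ with $n$ finite. Hence the reinterpreted $D_\gamma p$ holds
everywhere. But $B_a^{1/2}p$ holds nowhere, so \eqref{eq:critical}
fails.
\end{proof}

\subsection{Results for the Threshold Calculi $\KB^{\vec c}$}

We return to the language of \cite{vER} and its multi-agent version. The
one-agent case of the next theorem answers the main open question of
that paper.

\begin{theorem}[$\KB^{\vec c}$ Soundness and Completeness]\label{thm:KBc}
For every finite nonempty $A$ and every $\vec c\in(0,1)^A$, the calculus
$\KB^{\vec c}$ is sound for the models of the basic signature and
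complete for the finite ones.
\end{theorem}
\begin{proof}
The two schemes are sound by taking expectations, as in
Theorem~\ref{thm:rep}. For completeness, we repeat the proof of
Theorem~\ref{thm:main} with consistency taken in $\KB^{\vec c}$. For
singleton groups, (KF) and (KI) are derivable in $\mathsf{S5}$. There
are no $D$-formulas, so $\hat S$ may be identified with $S$. Only
Lemma~\ref{lem:weights} needs a new proof. As blocks are singletons, it
suffices to find, for each class $(a,Q)$, a full-support distribution on
$Q$ satisfying \eqref{eq:correct}.

Suppose there is none, and put $c:=c_a$. Lemma~\ref{lem:unit} gives
formulas $B_a^c\varphi_1,\dots,B_a^c\varphi_m$ in $Q$ and formulas
$B_a^c\psi_1,\dots,B_a^c\psi_n$ in $\Sigma$ but not in $Q$, such that
$\sum_i(\varphi_i-c)\leq\sum_j(\psi_j-c)$ at every type in $Q$. By
\eqref{eq:local}, $\chi_Q$ provably implies that $a$ knows this
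inequality. If $m\geq1$, then (Scott$^c$) refutes $\chi_Q$. If $m=0$,
the inequality is strict at some $s\in Q$. Then $\bar s$ implies
$\check K_a[\sum_j\psi_j>cn]$, and (SC$^c$) refutes $\bar s$. Both cases
contradict the consistency of types.
\end{proof}

Multi-agent $\KBeq$ has a copy of the calculus $\KBeq$ for each agent. A
multi-agent neighborhood model is \emph{mid-threshold} if each agent's
component satisfies the conditions (d), (sc), and (scott) of
\cite[Definition~4.8]{vER}. We use three results from that paper. The
one-agent calculus $\KBeq$ is sound for mid-threshold models
(Theorem~5.7). It derives every one-agent formula that holds in all
finite probability models at threshold $\frac12$ (Theorem~5.8, credited
to Lenzen). In a finite probability model, the subsets of each cell with
conditional probability above $\frac12$ form a mid-threshold model
(Lemma~4.13).

\begin{corollary}\label{cor:multi}
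Multi-agent $\KBeq$ is sound and complete for finite multi-agent
mid-threshold neighborhood models.
\end{corollary}
\begin{proof}
Soundness holds agent by agent. Each instance of (Scott$^{1/2}$) or
(SC$^{1/2}$) is a substitution instance of a valid one-agent formula, so
it is derivable in multi-agent $\KBeq$. This calculus also contains
$\KB$. By Theorem~\ref{thm:KBc}, every consistent formula therefore has
a finite probability model. The neighborhood model that it induces is
mid-threshold and satisfies the same formulas.
\end{proof}

When $m=n$, the threshold cancels from the bracket in (Scott$^c$). What
remains is the scheme (WS) of \cite[Section~6]{vER}, which is sound at
all thresholds. Van Eijck and Renne suspected that a threshold-specific
replacement for it might be needed. We prove a strong form of this.

\begin{theorem}\label{thm:nofinite}
Consider one agent, and let $c\in(0,1)$, $k\geq1$, and $\varepsilon>0$.
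Let $\Delta$ be a set of formulas in $K$ and $B$, each of which
\begin{itemize}
\item is valid at threshold $c$ and has at most $k$ letters, or
\item is valid at every threshold in $(0,1)$ within $\varepsilon$ of $c$.
\end{itemize}
Then $\KB$ together with all substitution instances of $\Delta$ is
incomplete for threshold $c$. In particular, no finite set of schemes
axiomatizes the logic of threshold $c$ over $\KB$.
\end{theorem}
\begin{proof}
Regard the pair $(W,N)$ of Lemma~\ref{lem:near} as a neighborhood frame
with one cell. By item 1 of that lemma, the axioms of $\KB$ and the
formulas of the second kind hold on it under all valuations.

Take a formula of the first kind and any valuation. Its modal
subformulas denote $\emptyset$ or $W$. So all its subformulas denote
sets in the subalgebra generated by the values of its letters. By item
3, it has the same truth set as in a probability model at threshold $c$,
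so it holds everywhere.

Validity on the frame is preserved by substitution, (MP), and (MN). But
by item 2 and Theorem~\ref{thm:rep}, some instance of (Scott$^c$) or
(SC$^c$) fails on the frame. That instance is valid at $c$ and is not
derivable.
\end{proof}

\begin{corollary}\label{cor:candidates}
For each $c\in(\frac12,1)$, the calculus $\KB$ remains incomplete for
threshold $c$ after adding $B\varphi\to\lnot B\lnot\varphi$, (WS), and
all those schemes (SC$_0^s$) and (SC$_1^s$) of \cite[Section~6]{vER}
that are sound at $c$.
\end{corollary}
\begin{proof}
The schemes (SC$_0^s$) and (SC$_1^s$) have at most $s+1$ letters. Their
antecedents provide $s$ disjoint events whose complements are not
believed, and they conclude belief in an event containing the union. So
they are valid at every $c'$ with $s(1-c')>c'$. Fix $s_0$ with
$s_0(1-c)>c$, and choose $\varepsilon$ so that this inequality persists
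within $\varepsilon$ of $c$. Apply Theorem~\ref{thm:nofinite} with
$k=s_0+1$.
\end{proof}

\section{Conclusion}

\paragraph{Summary}
The representation and completeness theorems for the threshold $\frac12$
extend to every threshold in $(0,1)$, and completeness extends to any
finite number of agents. Over finite or countable models with full
support, a finitary calculus remains complete when we add shared priors,
common knowledge, and common $p$-belief. Apart from the base logic and
the fixed point principles, it needs only the scheme (Book). In general
this scheme must include bets on the order in which belief spreads.

\paragraph{Open Questions for Future Work}
\begin{enumerate}
\item Common $p$-belief is defined with the weak inequality $\geq p$.
Our results do not cover the greatest fixed point defined with $>p$. The
inequalities \eqref{eq:pass} and \eqref{eq:progress} would then be weak,
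and Step~2 would have no margin to use. What is the logic of that
operator?

\item Our blocks are disjoint. What is the logic if each of several
overlapping groups is required to have a common prior for its members'
conditional probabilities?
\end{enumerate}

\begin{thebibliography}{MOT24}
\small

\bibitem[ER14]{vER} J. van Eijck and B. Renne. Belief as willingness to
bet. arXiv:1412.5090, 2014.

\bibitem[FH94]{FH} R. Fagin and J. Y. Halpern. Reasoning about knowledge
and probability. \emph{Journal of the ACM} 41, 1994.

\bibitem[Fer98]{Fernando} T. Fernando. In conjunction with qualitative
probability. \emph{Annals of Pure and Applied Logic} 92, 1998.

\bibitem[Hal02]{Halpern} J. Y. Halpern. Characterizing the common prior
assumption. \emph{Journal of Economic Theory} 106:316--355, 2002.

\bibitem[HM01]{HM} A. Heifetz and P. Mongin. Probability logic for type
spaces. \emph{Games and Economic Behavior} 35, 2001.

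\bibitem[KM97]{KM} A. Kajii and S. Morris. The robustness of equilibria
to incomplete information. \emph{Econometrica} 65, 1997.

\bibitem[KP81]{KP} D. Kozen and R. Parikh. An elementary proof of the
completeness of PDL. \emph{Theoretical Computer Science} 14, 1981.

\bibitem[KPS59]{KPS} C. H. Kraft, J. W. Pratt, and A. Seidenberg.
Intuitive probability on finite sets. \emph{Annals of Mathematical
Statistics} 30, 1959.

\bibitem[Len80]{Lenzen} W. Lenzen. \emph{Glauben, Wissen und
Wahrscheinlichkeit}. Springer, 1980.

\bibitem[Lip03]{Lipman} B. L. Lipman. Finite order implications of
common priors. \emph{Econometrica} 71:1255--1267, 2003.

\bibitem[MS89]{MS} D. Monderer and D. Samet. Approximating common
knowledge with common beliefs. \emph{Games and Economic Behavior} 1,
1989.

\bibitem[MOT24]{MOT} S. Morris, D. Oyama, and S. Takahashi.
Implementation via information design in binary-action supermodular
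games. \emph{Econometrica} 92:775--813, 2024.

\bibitem[MP26a]{MP1} L. S. Moss and A. P. Pedersen. The measurable
majority. arXiv:2606.23853, 2026.

\bibitem[MP26b]{MP2} L. S. Moss and A. P. Pedersen. Measurable
majorities are not finitely axiomatizable. arXiv:2606.25954, 2026.

\bibitem[Rot21]{Rothschild} D. Rothschild. Lockean beliefs, Dutch books,
and scoring systems. \emph{Erkenntnis}, published online 2021.

\bibitem[Sch86]{Schrijver} A. Schrijver. \emph{Theory of Linear and
Integer Programming}. Wiley, 1986.

\bibitem[SV18]{SV} L. Schr\"oder and Y. Venema. Completeness of flat
coalgebraic fixpoint logics. \emph{ACM Transactions on Computational
Logic} 19, 2018.

\bibitem[Sco64]{Scott} D. Scott. Measurement structures and linear
inequalities. \emph{Journal of Mathematical Psychology} 1, 1964.

\bibitem[TOD19]{TOD} S. Tomovi\'c, Z. Ognjanovi\'c, and D. Doder. A
first-order logic for reasoning about knowledge and probability.
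arXiv:1901.06886, 2019.

\end{thebibliography}
\end{document}
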